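# Dual Variables Satisfy a Logical Constraint Exponentially Fast Exactly When Its Loss Is Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) train models under logical constraints by attaching dual variables to every conjunction and disjunction. We ask for which formulas this training actually satisfies the constraint. We show that in continuous time the dual variables can be integrated exactly, so that a linear model trained with weight decay and gradient noise moves as a Langevin particle in an explicit potential. In this setting, the failure probability decays exponentially if and only if the loss of the formula is monotone under logical entailment. For such formulas on $n$ variables, sufficiently fast dual updates succeed in time $O(n^2\log n)$, whatever the size of the formula. For all other formulas the decay is at best polynomial. The expected training time is infinite on modus ponens, and on a four-variable Horn formula training fails forever with positive probability. Finally, on decomposable formulas of width $k$, convergence at small noise has a sharp threshold where the two dual learning rates have ratio $k-1$.

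## 1 Introduction

Logical knowledge is often supplied to a neural network as an extra loss (Xu et al., 2018; Fischer et al., 2019). A known difficulty is *shortcut satisfaction*: a rule $P\to Q$ gets satisfied by falsifying $P$, and $Q$ is never learned. Against this, Li et al. (2023) give each connective a probability vector of *dual variables* over its operands, trained by ascent at conjunctions and by descent at disjunctions. They also put forward *monotonicity*, meaning that a stronger formula has a larger loss, as a separate virtue of the encoding.

Their convergence theorem gives a stationary point, and so leaves open whether the constraint is ever satisfied. Consider the rule together with its premise,
$$\alpha_1=P\wedge(\neg P\vee Q).$$
Suppose the model has predicted $\neg Q$ for a while. The disjunction then puts its weight on $\neg P$, the two clauses pull $P$ in opposite directions, and almost no gradient reaches $Q$. One might expect noise to end this stalemate quickly. We prove that the expected waiting time is infinite at every noise level. Yet adding the redundant clause $Q$ makes convergence exponential.

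The starting point is that all the dual variables are explicit functions of the accumulated outputs of the model. Those outputs move in a potential that smooths the min–max loss. If the loss is monotone, there is a volume-preserving injection of the state space that raises the margin of the formula everywhere, and this forces fast escape. Otherwise the potential has an infinite flat valley.

This paper contributes: 1) an exact integration of the dual variables, for any formula and any network; 2) a necessary and sufficient condition for exponential convergence with linear models, together with a criterion for permanent failure; 3) a sharp threshold for the ratio of the dual learning rates.

## 2 From Dual Variables to a Potential

### 2.1 Logical Constraints

Let $v\in\mathbb R^n$ be the outputs of the model, and fix a margin $b>0$. A *literal* $\ell(v)=\pm v_i$ stands for the atomic formula $\ell(v)\ge b$. A *formula* $\alpha$ is a circuit of $\wedge$ and $\vee$ gates over literals.

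Let $\rho=\rho_\alpha$ be the function obtained by reading $\wedge$ as $\min$ and $\vee$ as $\max$. Then $v\models\alpha$ means $\rho(v)\ge b$, and the cost of Li et al. at optimal dual variables is
$$S_\alpha(v)=\max(b-\rho_\alpha(v),0).$$
We write $\alpha\models\beta$ if every $v$ that satisfies $\alpha$ satisfies $\beta$. A *solution* is a vector $\sigma\in\{\pm1\}^n$ with $\rho(\sigma)=1$. We always assume that one exists.

The function $\rho$ is positively homogeneous and 1-Lipschitz. Induction on the gates gives three further facts.

- **(F1)** $\rho$ commutes with every odd nondecreasing map applied coordinatewise. One such map is $[x]_a=(\operatorname{sgn}(x_i)\mathbf 1\{|x_i|>a\})_i$, for $a\ge0$.
- **(F2)** $\rho(x)\ge\min_i\sigma_ix_i$ for every solution $\sigma$.
- **(F3)** If $\rho(x)>0$, every $\sigma\in\{\pm1\}^n$ with all $\sigma_ix_i\ge0$ is a solution.

### 2.2 Training Dynamics

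**(A) Dual variables.** A gate $g$ with $m_g$ operands carries a probability vector $\tau_g$. Put $R_\ell=\ell(v)$ for literals and $R_g=\sum_j\tau_{g,j}R_j$ for gates, where $j$ runs over the operands. The cost of $g$ is $b-R_g$.

Fix learning rates $\eta_\vee,\eta_\wedge>0$. Set $\eta_g=\eta_\vee$ at disjunctions and $\eta_g=-\eta_\wedge$ at conjunctions. Each gate accumulates the gradients of its own cost:
$$\tau_g(t)=\arg\max_{\tau\in\text{simplex}}\Big\{\eta_g\sum_j\tau_j\int_0^tR_j(s)\,ds-\omega(\tau)\Big\}.\tag{1}$$
We allow either of two regularizers:

- $\omega(\tau)=\frac12|\tau-\mathbf 1/m_g|^2$, which gives gradient steps with lazy projection;
- $\omega(\tau)=\sum_j\tau_j\log(m_g\tau_j)$, which gives multiplicative weights.

**(B) Model parameters.** Let $v=Aw$ with $K=AA^\top$ positive definite, as when a last layer is trained on linearly independent frozen features. Fix $\Lambda$ with $\Lambda^{-1}I\preceq K\preceq\Lambda I$. Starting from $w=0$, the parameters follow gradient descent with unit weight decay and noise level $T>0$:
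$$dw=(\nabla_wR_\alpha-w)\,dt+\sqrt{2T}\,dW.\tag{2}$$

**(C) Success.** Put $X_t=\int_0^tv_s\,ds$. We predict with the signs of the averaged outputs $X_t/t$, and define the *settling time*
$$\zeta=\sup\{t\ge0:\rho(X_t)\le0\}.$$
After time $\zeta$, every prediction is a solution.

This is an idealization of Algorithm 1 of Li et al. Time is continuous and the hinge is not clipped at zero. The dual step of a clause is not multiplied by that clause's weight. The constraint cost is the whole loss, so labels enter as unit clauses.

### 2.3 Integration of the Dual Variables

Let $\omega^*(y)=\max_\tau\{\langle\tau,y\rangle-\omega(\tau)\}$, and define
$$\Psi_\ell(x)=\ell(x),\qquad \Psi_g(x)=\eta_g^{-1}\,\omega^*\big((\eta_g\Psi_j(x))_j\big),\qquad\Psi=\Psi_\alpha .$$
Let $D$ be the largest value of $\sum_g(\log m_g)/|\eta_g|$ along a path from the root to a literal.

**Theorem 1.** *Along any continuous path of outputs, the dual variables (1) satisfy*
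$$\tau_g(t)=\nabla\omega^*\big((\eta_g\Psi_j(X_t))_j\big),\qquad \nabla_vR_\alpha=\nabla\Psi(X_t).$$
*Moreover, $|\Psi-\rho|\le D$.*

*Remarks.* The theorem holds for any network. Under (2) it gives
$$dX=v\,dt,\qquad dv=(K\nabla\Psi(X)-v)\,dt+\sqrt{2T}K^{1/2}dB.\tag{3}$$
This is a kinetic Langevin equation with energy
$$H(x,v)=\tfrac12v^\top K^{-1}v-\Psi(x).$$
The outputs of the model are the *velocity* of the particle, and the dual variables record its position.

### 2.4 Monotonicity

Call $\alpha$ *entailment-monotone* if $S_\alpha\ge S_\beta$ everywhere whenever $\alpha\models\beta$.

A *dead end* is a partial assignment $\sigma\in\{-1,0,1\}^n$ that has $\rho(\sigma)\ge0$ but extends to no solution. Its *size* is its number of nonzero entries. It is *maximal* if no other dead end extends it.

**Proposition 1.** *The following are equivalent.*

1. *$\alpha$ is entailment-monotone.*
2. *$\alpha$ has no dead end.*
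3. *Whenever $\rho(x)=-a\le0$, some solution $\sigma$ has $\sigma_ix_i\ge-a$ for all $i$.*

*Remarks.* A CNF has no dead end exactly when its clauses include all its prime implicates. Theorem 2 of Li et al. asserts monotonicity for every CNF. That is correct when each output occurs with only one sign, but it can fail otherwise. For example, $\alpha_1\models Q$, while at $v=(0,-b)$ we have $S_{\alpha_1}=b<2b=S_Q$.

Theorem 1 and Proposition 1 are proved in Appendix A.

## 3 When Training Satisfies the Constraint

### 3.1 A Dichotomy

**Theorem 2.** *Fix either regularizer and any $\eta_\vee,\eta_\wedge,T>0$.*

*(a) If $\alpha$ is entailment-monotone, then for all $t\geq 0$*
$$\mathbb P(\zeta>t)\le\lambda^{-Cn}e^{-\lambda t},\qquad\lambda=\frac{c\,e^{-2D/T}}n,$$
*where $c\in(0,\frac12]$ and $C$ depend only on $T$ and $\Lambda$.*

*(b) Otherwise there are $c,\theta>0$ such that for all $t\ge1$*
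$$\mathbb P\big(\rho(X_s)\le0\text{ for all }s\in[1,t]\big)\ge c\,t^{-\theta}.$$
*If $K$ is diagonal and there is a dead end of size $h$, every $\theta>h/2$ works. If there is a maximal dead end of size one, every $\theta>1/2$ works, for any $K$.*

*Remarks.* If the dual rates are large enough that $D\le T$, part (a) gives $\zeta=O(n^2\log n+n\log(1/p))$ with probability $1-p$. For a CNF, rates logarithmic in its size suffice.

The order $1/n$ of the rate is optimal. For the conjunction of $n$ positive literals with $K=I$, we have $\sum_i\partial_i\Psi=1$. So $\sum_iX_{t,i}$ is Gaussian with mean $\sim t$ and variance $\sim2Tnt$, and it is negative with probability $e^{-t/(4Tn)+o(t)}$.

In case (b), the failure probability need not even tend to zero.

**Theorem 3.** *Suppose that some connected component of $\{x\ne0:\rho(x)\ge0\}$ contains no solution, but contains a point with at least three nonzero coordinates. Then, for either regularizer and all $\eta_\vee,\eta_\wedge,T,K$,*
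$$\mathbb P\big(\rho(X_t)\le0\text{ for all }t\ge1\big)>0.$$

The mechanism is the transience of random walk in three dimensions. Theorems 2 and 3 are proved in Appendices C–E, using the estimates of Appendix B.

### 3.2 Choice of the Dual Learning Rates

The factor $e^{-2D/T}$ in Theorem 2 is tiny when the noise is small. For a standard class of formulas, we determine the learning rates at which this slowdown can be ruled out.

A formula is *decomposable* if the operands of each conjunction use disjoint sets of variables (Darwiche, 2001). Its *width* is defined as 1 at literals, as the maximum of the operands' widths at disjunctions, and as their sum at conjunctions. A $k$-DNF is an example of width at most $k$. Write
$$\lambda^*(T)=-\limsup_{t\to\infty}t^{-1}\log\mathbb P(\zeta>t).$$

**Theorem 4.** *Use multiplicative weights, let $K=I$, and let $k\ge3$.*

*(a) If $\eta_\vee>(k-1)\eta_\wedge$, then for every decomposable formula of width at most $k$ and every $T\le1/(2\eta_\vee)$,*
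$$\lambda^*(T)\ge\frac{\eta_\vee-(k-1)\eta_\wedge}{3k(8+\eta_\vee)^2}.$$

*(b) If $\eta_\vee<(k-1)\eta_\wedge$, then the DNF of parity on $k$ variables has $\lambda^*(T)\le e^{-c/T}$ for some $c>0$ and all small $T$.*

*Remarks.* The rate in (a) is independent of the noise, the number of variables and the size of the formula. The proof, in Appendix F, shows that $e^{\eta_\vee\Psi}$ is strictly subharmonic above the threshold.

## 4 Examples and Consequences

### 4.1 Modus Ponens

For $\alpha_1=P\wedge(\neg P\vee Q)$, the assignment $(0,-1)$ is a maximal dead end of size one. Theorem 2(b) gives $\mathbb P(\zeta>t)\ge t^{-1/2-o(1)}$, and hence $\mathbb E\zeta=\infty$.

On the runs constructed in the proof, $X_Q$ is negative and dominates $|X_P|$. The rule therefore puts almost all its weight on the shortcut $\neg P$. The equivalent formula $\alpha_1\wedge Q$ has no dead end, so it converges exponentially.

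### 4.2 Three Equivalent Conclusions

Consider the Horn 2-CNF
$$\alpha_2=P\wedge\bigwedge_{i=1}^3(\neg P\vee Q_i)\wedge\bigwedge_{i\ne j}(\neg Q_i\vee Q_j).$$
If $\rho(x)\ge0$ and some $x_{Q_j}<0$, then $x_P=0$ and every $x_{Q_i}\le0$. It follows that
$$\{\rho\ge0\}=[0,\infty)^4\ \cup\ \big(\{0\}\times(-\infty,0]^3\big).$$
The two cones meet only at the origin. By Theorem 3, training fails forever with positive probability, however large the noise. Adding the three implied clauses $Q_i$ restores exponential convergence.

### 4.3 All-Different Constraints

Removing dead ends can be expensive. Let the solutions of $\alpha$ be the $m\times m$ permutation matrices, and suppose that $\mathbb P(\zeta>t)$ decays faster than every power of $t$. Then $\alpha$ has size at least $2^{m^{1/3-o(1)}}$.

To see this, encode a bipartite graph by $\sigma_e=0$ on edges and $\sigma_e=-1$ on non-edges. By Theorem 2 there is no dead end, so $\rho(\sigma)\ge0$ exactly when the graph has a perfect matching. Replacing all negative literals by "true" therefore turns $\alpha$ into a monotone Boolean circuit for bipartite perfect matching. Such circuits need size $2^{m^{1/3-o(1)}}$ (Cavalar et al., 2025, Theorem 1).

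## 5 Related Work

**Learning with constraints.** Monotonicity under entailment appears in the semantic loss of Xu et al. (2018). We know of no earlier result connecting it to convergence. Daniele and van Krieken (2025) study gradient ascent on $\rho$ without dual variables. They observe a local optimum on a renaming of $\alpha_1$, and propose noise as a remedy. For a different, multilinear loss, Karalias et al. (2026) give convergence conditions that are sufficient but not necessary. Theorem 2 classifies all satisfiable formulas for the dynamics studied here.

**Learning in games.** Hamiltonian descriptions are known for bimatrix games (Hofbauer, 1996) and for network zero-sum games (Bailey and Piliouras, 2019). We take the use of cumulative strategies as positions from the latter. Those games have pairwise interactions, whereas the degree of $R_\alpha$ grows with the depth of $\alpha$. A one-player relative of Theorem 1 is that natural policy gradient flow traces the entropy-regularized optimal policies (Müller and Çaycı, 2024).

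**Representations of formulas.** Dead ends are the static 0-hazards of switching theory. Their links to prime clauses and to monotone circuits are known (Eichelberger, 1965; Ikenmeyer et al., 2019). The reduction in Section 4.3 follows the one that Bessiere et al. (2009) used for unit propagation.

**Langevin dynamics.** Exponential $L^2$ decay for kinetic equations is the subject of hypocoercivity (Villani, 2009). Lemma 1 below uses coupling by change of measure, as in Guillin and Wang (2012). Appendices C and E adapt the classical relations between non-amenability and spectral gaps, and between Dirichlet energy and transience (Lyons and Peres, 2016).

## 6 Conclusion

In the model studied here, monotonicity of the loss decides whether dual-variable training converges exponentially. Dual variables and noise do not by themselves prevent lasting shortcuts, while redundant clauses can. Our convergence results are limited to continuous time, linear models and Boolean atoms. It remains open to treat nonlinear networks, and to characterize the formulas for which $\zeta$ is finite almost surely.

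## References

- J. Bailey, G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. AAMAS, 2019.
- C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI, 2009.
- B. Cavalar et al. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
- A. Daniele, E. van Krieken. Gradient-based optimization on Gödel logic as discrete local search. arXiv:2503.01817, 2025.
- A. Darwiche. Decomposable negation normal form. J. ACM, 2001.
- E. Eichelberger. Hazard detection in combinational and sequential switching circuits. IBM J. Res. Dev., 1965.
- M. Fischer et al. DL2: Training and querying neural networks with logic. ICML, 2019.
- A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. J. Differential Equations, 2012.
- J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? J. Math. Biol., 1996.
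- C. Ikenmeyer et al. On the complexity of hazard-free circuits. J. ACM, 2019.
- N. Karalias, S. Peltonen, N. Kostin, S. Jegelka. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.
- Z. Li, Z. Liu, Y. Yao, J. Xu, T. Chen, X. Ma, J. Lü. Learning with logical constraints but without shortcut satisfaction. ICLR, 2023. arXiv:2403.00329.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge, 2016.
- J. Müller, S. Çaycı. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. Preprint, 2024.
- C. Villani. *Hypocoercivity*. Memoirs of the AMS, 2009.
- J. Xu et al. A semantic loss function for deep learning with symbolic knowledge. ICML, 2018.

## A Proofs of Theorem 1 and Proposition 1

### A.1 Proof of Theorem 1

We show by induction on the gates that, at time $t$, $R_g$ is the linear function $v\mapsto\langle\nabla\Psi_g(X_t),v\rangle$, and that $\Psi_g(0)=0$. Both claims are clear for literals.

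If they hold for the operands of $g$, then $\int_0^tR_j=\Psi_j(X_t)$, because $\dot X=v$. So (1) gives the stated formula for $\tau_g$. The chain rule gives $\nabla\Psi_g=\sum_j\tau_{g,j}\nabla\Psi_j$, and $\omega^*(0)=0$. This completes the induction.

Both regularizers satisfy $0\le\omega\le\log m_g$, so
$$\max_jy_j-\log m_g\le\omega^*(y)\le\max_jy_j.$$
A second induction gives $|\Psi-\rho|\le D$. ∎

We record three consequences. The gradient $\nabla\Psi$ is a convex combination of signed coordinate vectors, so $|\nabla\Psi|\le1$. It is $L$-Lipschitz for some $L$, since $\nabla\omega^*$ is bounded and Lipschitz. Finally, with $\eta=\min(\eta_\vee,\eta_\wedge)$,
$$|\partial_i\Psi(x)|\le C_\alpha\, e^{-\eta(|x_i|-|\Psi(x)|)}.\tag{4}$$

To prove (4), note that both regularizers satisfy $\partial_j\omega^*(y)\le e^{1+y_j-\max y}$. In the Euclidean case this is because the left side vanishes when $y_j\le\max y-1$. Hence $\tau_{g,j}\le e\,m_g\,e^{-\eta|\Psi_j-\Psi_g|}$. Multiply these bounds along a path from the root to a literal $\pm x_i$, and sum over such paths.

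### A.2 Proof of Proposition 1

**(1)⇒(2).** Suppose $\sigma$ is a dead end, and let $\beta$ be the disjunction of the negations of its literals.

Let $v\models\alpha$. By (F1), the vector $v'=(\operatorname{sgn}(v_i)\mathbf 1\{|v_i|\ge b\})_i$ has $\rho(v')=1$. If $v\not\models\beta$, then $v'$ and $\sigma$ have a common full extension. That extension is a solution by (F3), which is impossible. Thus $\alpha\models\beta$. But $S_\alpha(\sigma)\le b<b+1=S_\beta(\sigma)$.

**(2)⇒(3).** By (F1), $\rho([x]_a)=0$. So $[x]_a$ extends to a solution, and that solution has the required property.

**(3)⇒(1).** Let $\alpha\models\beta$. Where $\rho_\alpha>0$, homogeneity gives $\rho_\beta\ge\rho_\alpha$. In particular, solutions of $\alpha$ are solutions of $\beta$. Where $\rho_\alpha\le0$, condition (3) and fact (F2) for $\beta$ give the same inequality. ∎

## B Estimates for the Langevin Process

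Write $Z=(X,v)$, and let $\mathbb P_z$ be the law of (3) started at $z=(x,v)$. Put
$$\mathsf Pf(z)=\mathbb E_zf(Z_1),\qquad d\pi=e^{-H/T}dz.$$
Unmarked norms $\|\cdot\|$ are those of $L^2(\pi)$. In (7), Lemmas 1–2 and Appendix C, constants depend only on $T$ and $\Lambda$. Elsewhere they may depend on all the data.

**Subinvariance.** The measure $\pi$ is infinite, but $\int\mathsf Pf\,d\pi\le\int f\,d\pi$ for $f\ge0$. Indeed, change $\Psi$ outside $\{|x|\le R\}$ so that it equals $-|x|^2$ far away. The modified equation preserves its Gibbs measure, and the two processes agree until they leave $\{|x|<R\}$. This proves the inequality for the process killed on leaving. Now let $R\to\infty$. In particular, $\|\mathsf P\|\le1$.

**Displacement.** Variation of constants gives
$$X_t=x+(1-e^{-t})v+\int_0^t(1-e^{-(t-s)})\big(K\nabla\Psi\,ds+\sqrt{2T}K^{1/2}dB_s\big).$$
Integrating the stochastic term by parts yields
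$$\sup_{s\le t}|X_s-x|\le|v|+\Xi_t,\qquad \Xi_t=\Lambda t+\sqrt{2T\Lambda}\,\sup_{s\le t}|B_s|.\tag{5}$$

**Smoothing.** Let $\mathbb E^0$ refer to (3) with $\Psi=0$, for which $Z_1$ is a nondegenerate Gaussian. Since $|\nabla\Psi|\le1$, Girsanov's theorem and Cauchy–Schwarz give, for $f\ge0$,
$$\mathbb E_zf(Z_1)\le e^{\Lambda/4T}\big(\mathbb E^0_zf(Z_1)^2\big)^{1/2}.\tag{6}$$
The same inequality holds with the two processes exchanged. So $Z_1$ lies in any given set of positive Lebesgue measure with positive probability.

When the free process starts from $0$, the coordinates of $(K^{-1/2}X_1,K^{-1/2}v_1)$ form $n$ independent Gaussian pairs. Their velocity variance is $T(1-e^{-2})<T$. Hence the free density $p^0$, multiplied by $e^{v^\top K^{-1}v/2T}$, still has Gaussian decay in all directions. As $-\Psi(x)\le|x|+D$, we get $p^0e^{H/T}\le C^ne^{D/T}$. By (6),
$$\mathbb E_0f(Z_1)\le C^ne^{D/2T}\|f\|.\tag{7}$$

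**Lemma 1.** *Let $f$ be bounded, let $u\in\mathbb R^n$, and put $\xi=8|u|+\Lambda\min(2,L|u|)$. Then*
$$|\mathsf Pf(x+u,v)-\mathsf Pf(x,v)|^2\le\big(e^{\Lambda\xi^2/2T}-1\big)\big(\mathsf Pf^2-(\mathsf Pf)^2\big)(x,v).$$
*If also $f\in L^2(\pi)$, then*
$$\int\sup_{|u|\le1}|\mathsf Pf(x+u,v)-\mathsf Pf(x,v)|^2\,d\pi\le C\big(\|f\|^2-\|\mathsf Pf\|^2\big).\tag{8}$$

*Proof.* Let $\phi(s)=1-3s^2+2s^3$. Under $\mathbb P_z$, the process $(X_s+\phi u,\ v_s+\phi'u)$ starts at $(x+u,v)$ and equals $Z_1$ at time 1. It solves (3) with the additional drift
$$(\phi''+\phi')u+K\big(\nabla\Psi(X)-\nabla\Psi(X+\phi u)\big),$$
whose norm is at most $\xi$.

The Girsanov density $M$ that removes this drift has $\mathbb EM=1$ and $\mathbb EM^2\le e^{\Lambda\xi^2/2T}$. The difference $\mathsf Pf(x+u,v)-\mathsf Pf(x,v)$ equals $\operatorname{Cov}(M,f(Z_1))$, so Cauchy–Schwarz proves the first claim. Integration and subinvariance give (8). ∎

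**Lemma 2.** *Suppose $\|\mathsf P\|\le e^{-\mu}$ with $0<\mu\le1$. Then, for every integer $j\ge1$,*
$$\mathbb P_0\big(\rho(X_s)\le0\text{ for some }s\in[j,j+1]\big)\le(Cnj)^ne^{D/T}e^{-\mu j}.$$

*Proof.* By (5), we can take $R=C\sqrt n\,j$ with $\mathbb P_0(|X_j|>R)\le2ne^{-j}$. Put
$$f(z)=\mathbf 1\{|x|\le R\}\,\mathbb P_z(\rho(X_s)\le0\text{ for some }s\le1).$$
By (5), the event in this definition implies $\Psi(x)\le D+|v|+\Xi_1$. Therefore
$$\|f\|^2\le\int f\,d\pi\le(2R)^ne^{D/T}\,\mathbb Ee^{\Xi_1/T}\int e^{(|v|-|v|^2/2\Lambda)/T}dv\le(CR)^ne^{D/T}.$$
Now apply (7) to $\mathsf P^{j-1}f$. ∎

**Lemma 3.** *There are $c,C>0$ such that for all $z$, $t\ge1$ and $a>0$,*
$$\mathbb P_z\Big(\sup_{s\le t}H(Z_s)>H(z)+3a\Big)\le Ct^2e^{-ca}.$$

*Proof.* By Itô's formula, $e^{H(Z_s)/T-ns}$ is a positive local martingale. So, from any state, $H$ rises by more than $a$ within unit time with probability at most $e^{n-a/T}$. It remains to bound $\mathbb P_z(H(Z_j)>H(z)+2a)$ for integers $1\le j\le t$.

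Let $\mathcal B$ be the ball of radius $R$ about $(x+(1-e^{-j})v,\ e^{-j}v)$. Variation of constants and Markov's inequality give $\mathbb P_z(Z_j\notin\mathcal B)\le Cj/R$. Put
$$E=\mathcal B\cap\{H>H(z)+2a\},\qquad f=\mathbf 1\{H\le H(z)+a\}\,\mathsf P^{j-1}\mathbf 1_E.$$
Then
$$\int f^2dz\le e^{(H(z)+a)/T}\pi(E)\le e^{-a/T}(2R)^{2n}.$$
The free density is bounded uniformly in the starting point, so (6) yields
$$\mathbb P_z(H(Z_j)>H(z)+2a)\le e^{n-a/T}+Cj/R+CR^ne^{-a/2T}.$$
Take $R=e^{a/4nT}$ and sum over $j$. ∎

## C Proof of Theorem 2(a)

**Step 1: a partition of space.** For distinct solutions $\sigma,\sigma'$, let $\Delta$ be the set of coordinates where they differ. Say that $\sigma$ *beats* $\sigma'$ at $x$ if
$$\max_{i\in\Delta}\sigma_ix_i+\min_{i\in\Delta}\sigma_ix_i>0.$$
Let $\mathcal C_\sigma$ be the open set where $\sigma$ beats every other solution. These sets are disjoint, and $\mathcal C_\sigma+s\sigma\subseteq\mathcal C_\sigma$ for $s\ge0$.

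Call $x$ *generic* if the numbers $|x_i|$ are distinct and nonzero. At such a point, $\sigma$ beats $\sigma'$ exactly when it has the sign of $x$ at the coordinate of $\Delta$ with largest $|x_i|$. This is a lexicographic total order. So the sets $\mathcal C_\sigma$ cover all generic points.

**Step 2: the margin increases.** We claim that
$$\rho(x+s\sigma)\ge\rho(x)+s\qquad(x\in\mathcal C_\sigma,\ s\ge0).\tag{9}$$
By continuity, we may assume $x$ is generic. If $\rho(x)>0$, then $\operatorname{sgn}x$ is a solution and so equals $\sigma$. In this case (9) follows from (F1).

If $\rho(x)=-a\le0$, take a solution $\sigma'$ from Proposition 1(3). Outside $\Delta$ we have $\sigma_ix_i=\sigma'_ix_i\ge-a$. On $\Delta$ we have $\sigma_ix_i=-\sigma'_ix_i\le a$. Since $\sigma$ beats $\sigma'$, it follows that $\sigma_ix_i>-a$ on $\Delta$. Now (F2), applied at $x+s\sigma$, gives (9).

**Step 3: contraction.** Define $\Theta_s(x,v)=(x+s\sigma,v)$ for $x\in\mathcal C_\sigma$. By Step 1, these maps are defined almost everywhere, are injective, preserve volume and form a semigroup. By (9), $H\circ\Theta_s\le H-s+2D$. Hence, for every $F\in L^2(\pi)$,
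$$\|F\circ\Theta_s\|\le e^{D/T-s/2T}\|F\|.$$

Take $f\in L^2(\pi)$ bounded, and put $F=\mathsf Pf$ and $\epsilon=n^{-1/2}$. The series $F=\sum_{j\ge0}(F-F\circ\Theta_\epsilon)\circ\Theta_{j\epsilon}$ converges in $L^2(\pi)$, and gives
$$\|F\|\le\frac{e^{D/T}}{1-e^{-\epsilon/2T}}\,\|F-F\circ\Theta_\epsilon\|.$$
The map $\Theta_\epsilon$ moves $x$ by distance 1. So (8) gives
$$\|F\|^2\le Cne^{2D/T}\big(\|f\|^2-\|F\|^2\big).$$
Thus $\|\mathsf P\|\le e^{-2\lambda}$, with $\lambda=ce^{-2D/T}/n$ and $c\le\frac12$.

**Step 4: the settling time.** The claim is trivial for $t<1$. For $t\geq1$, sum Lemma 2 with $\mu=2\lambda$ over $j\ge\lfloor t\rfloor$, using $j^ne^{-\lambda j}\le(n/\lambda)^n$:
$$\mathbb P(\zeta>t)\le(Cn^2/\lambda)^n\,e^{D/T}\,\frac{e^{-\lambda(t-1)}}{1-e^{-\lambda}}.$$
Each of $2$, $n$ and $e^{D/T}$ is at most $1/\lambda$, so the stated bound follows. ∎

## D Proof of Theorem 2(b)

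Fix a dead end $\sigma$ with support $\mathcal I$, and let $\mathcal J$ be the remaining coordinates. If $K$ is not diagonal, take $\sigma$ maximal. After changing signs, $\sigma_i=1$ on $\mathcal I$. By (F3), $\rho(x)\le0$ whenever $x_i\ge0$ for all $i\in\mathcal I$.

**Nearly free coordinates.** Put $K'=((K^{-1})_{\mathcal I\mathcal I})^{-1}$ and $G=K'(K^{-1})_{\mathcal I\mathcal J}$, and define
$$y=(X+v)_{\mathcal I}+G\,(X+v)_{\mathcal J}.$$
By (3),
$$dy=K'\nabla_{\mathcal I}\Psi(X)\,dt+d\beta,$$
where $\beta$ is a Brownian motion with covariance $2TK'$. If $K$ is diagonal, then $G=0$.

Fix $\varepsilon\in(0,\frac1{16}]$ with $3\varepsilon\|G\|_{\infty\to\infty}\le\frac1{16}$. Call a state *$r$-deep* if
$$H\le\varepsilon r,\qquad y_i\ge r\ \text{ and }\ x_i>r/4\quad\text{for all }i\in\mathcal I.$$
For $N\ge2$, let
$$p_N=\mathbb P\big(\beta_i\ge-\tfrac14\text{ on }[0,N^2]\text{ and }\beta_i(N^2)\ge N,\text{ for all }i\in\mathcal I\big)>0.$$

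**Claim.** *Let $r\ge r_0(N)$, and start from any $r$-deep state. With probability at least $p_N/2$, we have $\rho(X)\le0$ throughout $[0,N^2r^2]$, and the final state is $Nr$-deep.*

*Proof.* Consider the event that, on this interval,

- $H\le2\varepsilon r$ throughout;
- every $\beta_i$ stays at or above $-r/4$ and ends at or above $Nr$.

By Brownian scaling and Lemma 3, it has probability at least $p_N/2$ for large $r$. Work on this event, up to the first time that some $X_i$ with $i\in\mathcal I$ equals $r/4$.

During this period $\rho(X)\le0$, so $-2\varepsilon r\le\Psi(X)\le D$. It follows that $|v|=O(\sqrt r)$ and $\rho(X)\ge-3\varepsilon r$.

By (F1), $[X]_{3\varepsilon r}$ is then a dead end extending $\sigma$. If $\sigma$ is maximal, this forces $|X_j|\le3\varepsilon r$ on $\mathcal J$. If it is not maximal, $G=0$. In both cases $|y_i-X_i|\le r/8$ on $\mathcal I$.

By (4), $|\nabla_{\mathcal I}\Psi(X)|\le Ce^{-\eta r/8}$. So the total drift of $y$ is at most 1. Therefore
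$$X_i\ge r-\tfrac r4-1-\tfrac r8>\tfrac r4\qquad(i\in\mathcal I),$$
and the stopping time is not reached. At the end of the interval, $y_i\ge r+Nr-1\ge Nr$, $X_i>Nr/4$ and $H\le\varepsilon Nr$. This proves the claim.

**Iteration.** For large $r_0\geq1$, the $r_0$-deep states include a neighbourhood of $(2r_0\sigma,0)$. So $Z_1$ is $r_0$-deep with positive probability. After $j$ applications of the claim, the constraint has been violated for time at least $N^{2j}$, with probability at least $c(p_N/2)^j$. This proves (b) with
$$\theta=\frac{\log(2/p_N)}{2\log N}.$$

In the two special cases of the theorem, $K'$ is diagonal. With $h=|\mathcal I|$, the reflection principle then gives
$$p_N=\prod_{i\in\mathcal I}\mathbb P\big(N\le\beta_i(N^2)\le N+\tfrac12\big)\ge cN^{-h}.$$
Taking $N$ large gives any $\theta>h/2$. ∎

## E Proof of Theorem 3

**Step 1: a bottleneck.** The set $\{\rho\ge0\}$ is closed, and membership depends only on the signs of the coordinates. So it is a finite union of closed coordinate cones. Let $V$ be the given component. After renaming coordinates and changing signs,
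$$[0,\infty)^3\times\{0\}^{n-3}\subseteq V\cup\{0\}.$$
By (F3), a point with $\rho>0$ lies in the closed orthant of a solution, and hence in that solution's component. Thus $\rho=0$ on $V$.

Put $O=\{x:\operatorname{dist}(x,V)<\epsilon|x|\}$. For small $\epsilon$, the closure of this open cone meets no other component. Then $\rho\le0$ on $O$. By compactness and homogeneity, $\rho(x)\le-c|x|$ on $\partial O$, for some $c\in(0,1]$.

Let $f_N(z)=\mathbb P_z(X\text{ meets }\partial O\text{ by time }N)$. By (5), meeting $\partial O$ by time 1 implies
$$\rho(x)\le-c|x|+2(|v|+\Xi_1).$$
As in Lemma 2, it follows that $\int f_1\,d\pi<\infty$.

**Step 2: bounded energy.** Put $F_N=\mathsf Pf_N$. The Markov property gives
$$F_N\le f_{N+1}\le f_1+F_N.$$
By induction, each $f_N$ is $\pi$-integrable. Since $f_N\le f_{N+1}\le1$,
$$\|f_N\|^2-\|F_N\|^2\le\int(f_{N+1}^2-F_N^2)\,d\pi\le2\int f_1\,d\pi.$$
So (8) bounds
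$$\sum_{i=1}^3\int|F_N(x+e_i,v)-F_N(x,v)|^2\,d\pi$$
uniformly in $N$.

**Step 3: transience.** Let $U=[0,1)^{2n}$, and let $m\in\mathbb N^3$ translate the first three position coordinates. The sets $U+m$ are disjoint. The density of $\pi$ is bounded below on their union, because $\rho(m)=0$.

We use the discrete Sobolev inequality
$$\|\varphi\|_{\ell^6}^2\le C\sum_{m,i}|\varphi(m+e_i)-\varphi(m)|^2\qquad(\varphi\in\ell^2(\mathbb Z^3)).$$
It also holds on $\mathbb N^3$, by reflection. For almost every $z\in U$, the function $m\mapsto F_N(z+m)$ lies in $\ell^2$. Apply the inequality to it, integrate over $U$, and let $N\to\infty$. Monotone convergence gives
$$\int_U\|F_\infty(z+\cdot)\|_{\ell^6}^2\,dz<\infty.$$

Hence $F_\infty(z+m)\to0$ as $|m|\to\infty$, for almost every $z\in U$. For large $|m|$, the point $x+m$ lies in $O$ at distance at least $c|m|$ from $\partial O$. So $f_1(z+m)\to0$ as well, by (5).

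Since $f_\infty\le f_1+F_\infty$, the states with $x\in O$ and $f_\infty<1$ form a set of positive Lebesgue measure. With positive probability, $Z_1$ lies in this set and $X$ never leaves $O$ afterwards. ∎

## F Proof of Theorem 4

### F.1 Above the Threshold

For multiplicative weights,
$$\nabla^2\Psi_g=\sum_j\tau_j\nabla^2\Psi_j+\eta_g\operatorname{Cov}_{j\sim\tau}(\nabla\Psi_j).$$
Collecting the covariance terms by gate type gives
$$\nabla^2\Psi_g=\eta_\vee V_g^\vee-\eta_\wedge V_g^\wedge,$$
with both matrices positive semidefinite. By induction,
$$\operatorname{tr}V_g^\vee+\operatorname{tr}V_g^\wedge=1-|\nabla\Psi_g|^2.$$
Since $\eta_\vee>\eta_\wedge$, we may take $L=\eta_\vee$.

Put $W_g=|\nabla\Psi_g|^2+\operatorname{tr}V^\vee_g$, and let $k_g$ be the width of $g$. We claim that $W_g\ge1/k_g$.

At a literal, $W=1$. At a disjunction, $W_g=\sum_j\tau_jW_j\ge1/k_g$. At a conjunction, decomposability makes the gradients of the operands orthogonal, so
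$$W_g=\sum_j\tau_j^2|\nabla\Psi_j|^2+\sum_j\tau_j\operatorname{tr}V_j^\vee\ \ge\ \sum_j\frac{\tau_j^2}{k_j}\ \ge\ \frac1{\sum_jk_j}.$$
This proves the claim. At the root, it gives
$$\Delta\Psi+\eta_\vee|\nabla\Psi|^2=\eta_\vee W_\alpha-\eta_\wedge(1-W_\alpha)\ \ge\ \kappa:=\frac{\eta_\vee-(k-1)\eta_\wedge}k .$$

Now let $F$ be Lipschitz and compactly supported in $x$. Expand $\|\nabla_xF+F\nabla\Psi/2T\|^2\ge0$ and integrate by parts. Since $1/2T\ge\eta_\vee$,
$$\|\nabla_xF\|^2\ge\frac1{2T}\int F^2\Big(\Delta\Psi+\frac{|\nabla\Psi|^2}{2T}\Big)d\pi\ge\frac\kappa{2T}\|F\|^2 .$$
Cutoffs extend this to all $F$ that are Lipschitz in $x$ with $F,\nabla_xF\in L^2(\pi)$.

Let $F=\mathsf Pf$, with $f\in L^2(\pi)$ bounded. By Lemma 1, $F$ is Lipschitz in $x$. Letting $u\to0$ there and integrating gives
$$\|\nabla_xF\|^2\le\frac{(8+\eta_\vee)^2}{2T}\big(\|f\|^2-\|F\|^2\big).$$
The noise level cancels between the last two displays. With $\delta=\kappa/(8+\eta_\vee)^2\le1/32$, we obtain
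$$\|\mathsf P\|\le(1+\delta)^{-1/2}\le e^{-\delta/3}.$$
Lemma 2 then gives $\lambda^*(T)\ge\delta/3$. ∎

### F.2 Below the Threshold

Let $\alpha$ be the disjunction of the $2^{k-1}$ terms $\sigma$ with $\prod_i\sigma_i=1$. At $x=0$ all dual variables are uniform, and the term $\sigma$ has gradient $\sigma/k$. Since $k\ge3$, a uniformly random term has mean $0$ and covariance $I$. Hence $\nabla\Psi(0)=0$, and
$$\nabla^2\Psi(0)=\frac{\eta_\vee}{k^2}I-\eta_\wedge\Big(\frac1k-\frac1{k^2}\Big)I=\frac{\eta_\vee-(k-1)\eta_\wedge}{k^2}\,I\prec0.$$

The origin is therefore a linearly stable equilibrium of the noiseless equation. So there is a positive definite quadratic form $q(z)$ whose derivative along that equation is at most $-cq$ on some set $\{q\le r\}$. The constants in the rest of this computation do not depend on $T$.

Let $\mathcal L$ be the generator of (3). For a small fixed $a>0$, on $\{q\le r\}$,
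$$\mathcal Le^{aq/T}\le\frac aT\,e^{aq/T}\Big(-\frac c2q+CT\Big)\le C'\,\mathbf 1\{q\le C''T\}.$$
Put $\varphi=1-e^{a(q-r)/T}$ and $\epsilon=2C'e^{-ar/T}$. For small $T$, we have $\varphi\ge\frac12$ on $\{q\le C''T\}$. Hence $\mathcal L\varphi\ge-\epsilon\varphi$ on $\{q\le r\}$.

Thus $e^{\epsilon t}\varphi(Z_t)$, stopped when $q=r$, is a submartingale. Since $0\le\varphi\le1$ on this set and $\varphi=0$ on its boundary,
$$\mathbb P_0(q(Z_t)\le r)\ge\tfrac12e^{-\epsilon t}.$$

By the reverse form of (6), $\mathbb P_z(\rho(X_1)<0)$ is bounded below on the compact set $\{q\le r\}$ by some $c_T>0$. Therefore $\mathbb P(\zeta>t)\ge\frac12c_Te^{-\epsilon t}$. This gives $\lambda^*(T)\le\epsilon\le e^{-ar/2T}$ for all small $T$. ∎
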